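# CHANCE CONSTRAINED PROBLEMS: WORST-CASE OPTIMALITY OF THE PENALTY REFORMULATION UNDER COMPLEXITY HYPOTHESES

Claude

*Autonomous unpublished manuscript*

We study linear problems with several joint chance constraints, finitely many equally likely scenarios and constraint values in $[-1,1]$. We ask what an efficient algorithm can guarantee about the distribution of the constraint values without exceeding the optimal cost. Suppose that P ≠ NP and that the levels and the numbers of rows are fixed. We show that a closed condition on this distribution can be guaranteed in polynomial time if and only if it follows from bounds on the expected max-penalties. In particular, the penalty reformulation keeps the probability of a violation larger than $\tau$ within $1/\tau$ times the prescribed level, and for levels at most $\tau$ this factor is the best possible.

Under the randomized Exponential Time Hypothesis we also find the cost of doing better. Let $n$ count the decision variables, excluding auxiliary variables of the deterministic constraints, and fix the number of chance constraints. The factor $1/\tau$ cannot be improved by a fixed percentage in polynomial time while $1/\tau=o(n/\ln n)$, whereas sampling improves it from the order $n/\ln n$ on. For $\tau=0$, every factor $cn/\ln n$ is attainable in polynomial time for large $n$, and no factor $o(n/\ln n)$ is. If the number of chance constraints is unrestricted, every fixed factor at $\tau=0$ requires time $L^{\Theta(n)}$, where $L$ is the input length.

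*Keywords:* chance constrained problems, penalty functions, sample approximation, hardness of approximation, Exponential Time Hypothesis

*Classification:* 90C15, 90C60, 68Q17

## 1. INTRODUCTION

A decision often has to be taken before the data in its constraints are observed. We start from the program

$$\min\{f(x):\ x\in X,\ g_{ji}(x,\omega)\le 0,\ i=1,\dots,k_j,\ j=1,\dots,m\},\tag{1}$$

where $X\subseteq\mathbb R^n$ and $\omega$ is random. One may require that the $j$-th group of constraints fails with probability at most $\varepsilon_j$, or one may control its expected penalized violation. The first model expresses reliability directly, and the second preserves convexity.

Branda [8] proved that the two models are asymptotically equivalent as the levels tend to zero. He then compared numerically how well their sample approximations generate reliable decisions. This leaves open what is lost at given levels, and whether another efficient method could lose less.

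Optimality of piecewise linear penalties is known within classes of convex approximations, see [18] for chance constraints and [5] for classification. Such results do not cover other algorithms. For example, rescaling the individual scenarios can make the CVaR approximation exact, although the resulting problem is NP-hard [10]. Hardness of approximating the least number of violated linear relations goes back to [1, 2]. On the positive side, random sampling attains a factor of order $n/\ln n$ for linear equations [6], and the idea already appears in [15]. For classification with a Euclidean margin, nearly matching running times for constant factors are given in [12]. That normalization is more restrictive than the bounded range used here.

We show that, in the worst case, the penalty reformulation already delivers everything that a polynomial-time algorithm can obtain from chance constraints. For the bounded linear scenario model of Section 2 we prove three results.

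1. Suppose that P ≠ NP and fix the levels and the numbers of rows. A closed condition on the distribution of the constraint values can be guaranteed in polynomial time exactly when the penalty reformulation implies it (Theorem 2.2).
2. Assume the randomized Exponential Time Hypothesis (ETH). Reducing the penalty factor $1/\tau$ by a fixed percentage then takes time exponential in $\tau n$. For fixed $m$ and small $\tau$, sampling matches this bound. With zero tolerance, the limit of polynomial-time approximation has the exact order $n/\ln n$ (Theorems 3.1 and 3.2).
3. Under the same hypothesis, the sampling bound cannot be extended to unrestricted $m$. With zero tolerance, every fixed factor needs time $L^{\Theta(n)}$ (Theorem 4.1).

In the last two results, $n$ does not count auxiliary variables that only describe $X$. The upper bounds are versions of known arguments. Our contribution is the matching lower bounds.

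Section 2 treats the reformulation and its optimality. Section 3 compares it with sampling. Section 4 deals with many chance constraints, and Section 5 concludes.

## 2. REFORMULATION

Throughout the paper we assume:

(i) $f$ is linear, and $X\subseteq\mathbb R^n$ is given as the projection of a polytope described by linear inequalities;

(ii) $\omega$ is uniformly distributed on an explicitly listed finite set $\Omega$;

(iii) each $g_{ji}(\cdot,\omega)$ is affine, with values in $[-1,1]$ on $X$.

All data are rational, and $L\ge n$ denotes the input length. The auxiliary variables that are projected out in (i) are not counted in $n$.

Put $k=\sum_j k_j$, and let $\nu_x$ be the distribution of the vector $g(x,\omega)\in[-1,1]^k$. We use the max-penalty, denoted by $\vartheta^2$ in [8]:

$$\vartheta_j(u)=\max_{i\le k_j}[u_{ji}]^+,\qquad p_j(x,\omega)=\vartheta_j(g(x,\omega)).$$

For $\epsilon=(\varepsilon_1,\dots,\varepsilon_m)\in(0,1)^m$, the chance constrained problem is

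$$\psi_\epsilon=\min\{f(x):\ x\in X,\ P(p_j(x,\omega)>0)\le\varepsilon_j,\ j=1,\dots,m\}.\tag{2}$$

We write its penalty reformulation in the form of integrated chance constraints [16]:

$$\min\{f(x):\ x\in X,\ \mathbb E[p_j(x,\omega)]\le\varepsilon_j,\ j=1,\dots,m\}.\tag{3}$$

This is a linear program of polynomial size. By duality, its optimal solutions also minimize $f+\sum_j\gamma_j\mathbb E[p_j]$ over $X$ for suitable penalty parameters $\gamma_j\ge0$.

A point $x\in X$ is called a *$(K,\tau)$-solution* if

$$f(x)\le\psi_\epsilon,\qquad P(p_j(x,\omega)>\tau)\le K\varepsilon_j,\quad j=1,\dots,m.$$

Algorithms need to work only when (2) is feasible. In our reductions we stop them at their time bound and check their output.

The following observation is standard.

**Proposition 2.1.** If (2) is feasible, then (3) is feasible and each of its optimal solutions is a $(1/\tau,\tau)$-solution for every $\tau\in(0,1)$.

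*Proof.* Since $0\le p_j\le1$, we have $\mathbb E[p_j]\le P(p_j>0)$. Hence (3) is a relaxation of (2). Markov's inequality gives the rest. □

A different algorithm might improve this bound or control some other feature of $\nu_x$. To cover such possibilities, let $\mathcal B$ be any weakly closed set of distributions on $[-1,1]^k$. An algorithm *guarantees* $\mathcal B$ if it returns $x\in X$ with $f(x)\le\psi_\epsilon$ and $\nu_x\in\mathcal B$ whenever (2) is feasible. Solving (3) guarantees

$$\mathcal P_\epsilon=\Big\{\nu:\ \int\vartheta_j\,d\nu\le\varepsilon_j,\ j=1,\dots,m\Big\}.$$

**Theorem 2.2.** Assume P ≠ NP, and fix $m$, $k_1,\dots,k_m$ and rational levels $\epsilon$. A closed set $\mathcal B$ can be guaranteed by a deterministic polynomial-time algorithm if and only if $\mathcal P_\epsilon\subseteq\mathcal B$.

The proof uses two lemmas. Write $\Delta(A)$ for the set of probability distributions on a finite set $A$, and $\mathbb Z_\rho$ for the integers modulo $\rho$. A tuple of distributions is *integral* if all its components are point masses. For $y\in\Delta(\mathbb Z_\rho)^T$ put

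$$\operatorname{dev}(y)=\frac1T\sum_{t=1}^T\sum_{w\in\mathbb Z_\rho}\Big|y_t(w)-\frac1\rho\Big|.$$

Consider a table of vectors $v_{su}\in[-1,1]^k$ with rows $s=1,\dots,H$ and columns $u\in\mathbb Z_\rho$. Let $\bar v_s$ be the mean of row $s$. Given a polytope $Y\subseteq\Delta(\mathbb Z_\rho)^T$, define an instance with $n=T\rho$ by

$$X=Y,\qquad f=0,\qquad \omega=(t,s,u)\text{ uniform},\qquad g(y,\omega)=\sum_{w\in\mathbb Z_\rho}y_t(w)\,v_{s,u+w}.\tag{4}$$

**Lemma 2.3.** If $y$ is integral, then $\nu_y$ is the distribution of a uniformly chosen entry of the table. For every $y$,

$$\mathbb E\|g(y,\omega)-\bar v_s\|_\infty\le\operatorname{dev}(y)\cdot\mathbb E\|v_{su}\|_\infty.\tag{5}$$

*Proof.* A point mass $y_t$ only shifts the columns cyclically. In general,
$$g(y,\omega)-\bar v_s=\sum_w\big(y_t(w)-1/\rho\big)v_{s,u+w}.$$
Apply the triangle inequality and average over $s$, $u$ and $t$. □

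We also need the following consequence of the PCP and parallel repetition theorems [3, 20]. Consider bipartite graphs in which each edge $e=(a,a')$ carries a map $\pi_e:\Sigma\to\Sigma$. A labelling of the vertices satisfies $e$ if $\pi_e$ sends the label of $a$ to that of $a'$. For every $\theta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish two cases: some labelling satisfies all edges, or every labelling satisfies at most a fraction $\theta$ of them.

**Lemma 2.4.** Fix $\rho\ge2$ and $\zeta\in(0,1)$. Given a polytope $Y\subseteq\Delta(\mathbb Z_\rho)^T$, it is NP-hard to distinguish the case that $Y$ contains an integral point from the case that $\operatorname{dev}\le\zeta$ on $Y$.

*Proof.* Take $\theta=\zeta^2/\rho$. Assign a variable $\lambda_a\in\Delta(\Sigma)$ to each vertex. For each edge $e=(a,a')$, require that the image of $\lambda_a$ under $\pi_e$ is $\lambda_{a'}$.

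As in the long code [4], we use all maps $F:\Sigma\to\mathbb Z_\rho$. Let $y_{e,F}$ be the image of $\lambda_{a'}$ under $F$. These linear relations define a polytope $Y$ of polynomial size. A labelling that satisfies all edges gives an integral point.

In the other case, take any feasible $\lambda$ and draw the labels independently from its components. The edge $(a,a')$ is satisfied with probability $\|\lambda_{a'}\|_2^2$, so the average of these numbers over the edges is at most $\theta$. For a uniformly random $F$,

$$\mathbb E_F\sum_w\Big(y_{e,F}(w)-\frac1\rho\Big)^2=\Big(1-\frac1\rho\Big)\|\lambda_{a'}\|_2^2.$$

The Cauchy–Schwarz inequality gives $\operatorname{dev}(y)\le\sqrt{\rho\theta}=\zeta$. □

*Proof of Theorem 2.2.* If $\mathcal P_\epsilon\subseteq\mathcal B$, solve (3).

Suppose that $\mathcal P_\epsilon\not\subseteq\mathcal B$. Mixing a member of $\mathcal P_\epsilon\setminus\mathcal B$ with a small point mass at $0$ shows that the open set

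$$\Big\{\nu\notin\mathcal B:\ \int\vartheta_j\,d\nu<\varepsilon_j\text{ for all }j\Big\}$$

is nonempty. By density, it contains the uniform distribution $\nu'$ on some list of rational vectors $\bar v_1,\dots,\bar v_H$. The Wasserstein distance for the maximum norm metrizes weak convergence on the cube. Choose a rational $\zeta\in(0,1)$ smaller than the distance from $\nu'$ to $\mathcal B$.

Let $\rho\ge2$ be a common denominator of the numbers $\vartheta_j(\bar v_s)$. For $u=1,\dots,\rho$ define

$$(v_{su})_{ji}=\begin{cases}(\bar v_s)_{ji}&\text{if }(\bar v_s)_{ji}\le0,\\[2pt] (\bar v_s)_{ji}/\vartheta_j(\bar v_s)&\text{if }(\bar v_s)_{ji}>0\text{ and }u\le\rho\,\vartheta_j(\bar v_s),\\[2pt] 0&\text{otherwise.}\end{cases}$$

The entries lie in $[-1,1]^k$, and row $s$ has mean $\bar v_s$. Exactly a fraction $\vartheta_j(\bar v_s)$ of the entries in row $s$ violate the $j$-th group. A random entry therefore violates it with probability $\int\vartheta_j\,d\nu'<\varepsilon_j$.

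Take $Y$ from Lemma 2.4 and run an algorithm guaranteeing $\mathcal B$ on the instance (4). If $Y$ has an integral point, then (2) is feasible by Lemma 2.3, and the algorithm returns $y\in Y$ with $\nu_y\in\mathcal B$. By (5), the distance between $\nu_y$ and $\nu'$ is at most $\operatorname{dev}(y)$. Hence $\operatorname{dev}(y)>\zeta$.

In the other case of Lemma 2.4, no point of $Y$ has $\operatorname{dev}(y)>\zeta$. A polynomial-time algorithm would thus distinguish the two cases. □

**Corollary 2.5.** In the setting of Theorem 2.2, fix $\tau\in[\varepsilon_1,1)$ and $K>0$. Then $(K,\tau)$-solutions can be found in deterministic polynomial time if and only if $K\ge1/\tau$.

*Proof.* The set $\mathcal B=\{\nu:\nu(\vartheta_j>\tau)\le K\varepsilon_j\text{ for all }j\}$ is closed, and it contains $\mathcal P_\epsilon$ if $K\ge1/\tau$. Otherwise choose $u\in(\tau,1]$ with $u<1/K$. The distribution with mass $\varepsilon_1/u$ at $(u,0,\dots,0)$ and the remaining mass at $0$ lies in $\mathcal P_\epsilon\setminus\mathcal B$. □

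**Remark 2.6.** The theorem of [8] assumes that some decision is feasible in every scenario. This does not make the instances (4) easier. Replace $Y$ by $\{ay:0\le a\le1,\ y\in Y\}$ and minimize $-a$, which is a linear function of $ay$. The origin satisfies all scenarios, and when $\psi_\epsilon=-1$ the output must still lie in $Y$.

## 3. SAMPLE APPROXIMATIONS AND THE COST OF IMPROVING ON THE PENALTY

Theorem 2.2 keeps the levels and the tolerance fixed. We now let them vary with the dimension and compare the penalty approach with direct sampling of the constraints. From now on, algorithms may be randomized and must succeed with probability at least $2/3$.

### 3.1. Upper bound by sampling

Let $A$ be a finite family of constraints $p_j(x,\omega)=0$ with a common solution in $X$. Denote by $x(A)$ the solution that minimizes $(f(x),x_1,\dots,x_n)$ lexicographically. Apply Helly's theorem to these constraints and to the convex set of points of $X$ that precede $x(A)$. It gives

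$$x(A)=x(A')\quad\text{for some }A'\subseteq A\text{ with }|A'|\le n.\tag{6}$$

The next result combines the sampling estimate of [9, 11] with the repetition idea of [6, 15].

**Theorem 3.1.** Fix $m$. For every $K\ge2$, a $(K,0)$-solution can be found in time $2^{O(n/K)}L^{O(1)}$.

*Proof.* Let $x^*$ be optimal for (2). Groups with $K\varepsilon_j\ge1$ can be ignored. Groups with $\varepsilon_j<1/|\Omega|$ can be imposed for all scenarios as part of $X$. For the remaining groups, $1/|\Omega|\le\varepsilon_j<1/2$.

For each $j$ draw $S_j=\lfloor4mn/(K\varepsilon_j)\rfloor$ independent scenarios, and let $A$ consist of the corresponding constraints. The point $x^*$ satisfies $A$ with probability at least

$$\prod_j(1-\varepsilon_j)^{S_j}\ge4^{-4m^2n/K}.$$

Condition on this event. Then $f(x(A))\le\psi_\epsilon$, and the draws for group $j$ are independent with distribution $P_j=P(\,\cdot\mid p_j(x^*,\omega)=0)$.

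Add one more draw from $P_j$. By (6), at most $n$ of these $S_j+1$ draws are violated by the solution computed without them. Symmetry gives

$$\mathbb E\big[P_j(p_j(x(A),\omega)>0)\big]\le\frac n{S_j+1}\le\frac{K\varepsilon_j}{4m}.$$

By the Markov and Bonferroni inequalities, with conditional probability at least $1/2$ we have

$$P(p_j(x(A),\omega)>0)\le\varepsilon_j+K\varepsilon_j/2\le K\varepsilon_j\quad\text{for all }j.$$

Repeat the experiment $\lceil3\cdot4^{4m^2n/K}\rceil$ times and return the cheapest point that meets the levels $K\varepsilon_j$. □

### 3.2. Lower bound for all algorithms

A *system* will mean a set of at most $N^3$ equations of the form $z_a+z_{a'}+z_{a''}=1$ in the unknown $z\in\{0,1\}^N$. We use the randomized ETH in the following form.

**(ETH)** There is $s_0>0$ such that no randomized algorithm decides the solvability of systems in time $O(2^{s_0N})$.

This follows from the usual hypothesis for 3-SAT by the sparsification lemma [13] and the linear-size reduction to one-in-three satisfiability [21].

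**Theorem 3.2.** Assume ETH and fix $\eta\in(0,1)$. The following statements hold already for $m=k_1=1$, with the level given in the input.

(a) For every $\kappa\ge1$ there is $c>0$ such that, for every rational $\tau\in(0,1-\eta]$, no algorithm finds $((1-\eta)/\tau,\tau)$-solutions in time $O(2^{c\tau n}L^\kappa)$.

(b) Let $\tau=\tau(n)\in(0,1-\eta]$ be rational and computable in time polynomial in $n$, with $1/\tau(n)=o(n/\ln n)$. Then no polynomial-time algorithm finds $((1-\eta)/\tau,\tau)$-solutions.

(c) If $K(n)=o(n/\ln n)$, then no polynomial-time algorithm finds $(K(n),0)$-solutions.

For fixed $m$, Theorem 3.1 matches each part. It matches the exponent in (a) whenever $(1-\eta)/\tau\ge2$. For every fixed $c>0$ and all large $n$, it also attains the factor $cn/\ln n$ in polynomial time with zero tolerance. Thus the ranges in (b) and (c) cannot be extended to the order $n/\ln n$.

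The proof rests on a version of Lemma 2.4 in which $T$ is linear in $N$ and does not depend on $\rho$, even for exponentially large $\rho$.

**Proposition 3.3.** For all $\delta,\zeta\in(0,1)$ there are $C>0$ and $\beta\in(0,\delta]$ with the following property. Given a system with $N$ sufficiently large and an integer $2\le\rho\le2^{\beta N}$, a randomized procedure constructs a polytope $Y\subseteq\Delta(\mathbb Z_\rho)^T$ with $T\le CN$ such that:

- if the system is solvable, then $Y$ contains an integral point;
- otherwise, with probability at least $0.9$, $\operatorname{dev}\le\zeta$ on $Y$.

The running time is $2^{O(\delta N)}$, with an absolute constant in the exponent.

We prove the proposition in Section 3.3.

*Proof of Theorem 3.2.* We use (4) with a single row consisting of $\varepsilon\rho$ ones and $(1-\varepsilon)\rho$ zeros, at the level $\varepsilon$. If the system is solvable, (2) is feasible by Lemma 2.3. Otherwise, with probability at least $0.9$, inequality (5) gives

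$$\mathbb E|g(y,\omega)-\varepsilon|\le\zeta\varepsilon\qquad\text{for all }y\in Y.\tag{7}$$

For (a) and (b), we may decrease $\eta$ and assume that it is rational. Put

$$\alpha=\frac\eta4,\qquad\zeta=\frac{\alpha^2}2,\qquad\rho=\Big\lceil\frac1{\alpha\tau}\Big\rceil,\qquad\varepsilon=\frac{\lceil(1+\alpha)\tau\rho\rceil}\rho.$$

Then $(1+\alpha)\tau\le\varepsilon\le(1+2\alpha)\tau<1$, and so $\varepsilon-\tau\ge\alpha\varepsilon/2$. Under (7), Markov's inequality shows that every $y\in Y$ has

$$P(g>\tau)\ge1-2\zeta/\alpha=1-\alpha.$$

In the solvable case, a $((1-\eta)/\tau,\tau)$-solution has

$$P(g>\tau)\le(1-4\alpha)(1+2\alpha)<1-\alpha.$$

Checking the output of the algorithm therefore decides solvability with bounded error.

In (a) we have $\tau n=\tau T\rho\le2CN/\alpha$. The total time, including the check, is $2^{O((\kappa\delta+cC/\alpha)N)}$. Choose first $\delta$ and then $c$ so small that this contradicts ETH. Neither choice depends on $\tau$.

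In (b), set $n=\lfloor2^{\beta N}\rfloor$ and $\tau=\tau(n)$. Then $\rho=o(n/N)$, so $T\rho\le n$ for large $N$. Add variables fixed at zero to reach the dimension $n$. A polynomial-time algorithm decides the system in time $2^{O(\delta N)}$, where the constant depends only on the algorithm and on the function $\tau$. A small $\delta$ contradicts ETH.

For (c), take $\zeta=1/2$, $\rho=\lfloor2^{\beta N}\rfloor$ and $\varepsilon=1/\rho$. Under (7), every $y\in Y$ has $P(g>0)\ge1/2$. On the other hand, $n=T\rho$ gives

$$K(n)\varepsilon=o(T/\ln n)=o(1).$$

The output again decides the system in time $2^{O(\delta N)}$, and a small $\delta$ contradicts ETH. □

### 3.3. Construction of the polytopes

The first step replaces the system by many checks, each of which has a small exact linear description. We use polynomial fingerprints. Related ways of creating gaps without the PCP theorem appear in [7, 14].

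Given $J$, put $b=\lceil N/J\rceil$, $\Sigma=\{0,1\}^b$ and $M=2^b$. After adding unused variables, we regard $z$ as a word in $\Sigma^J$.

**Lemma 3.4.** Given a system with $N\ge2$ and positive integers $J$ and $Z$, one can construct a polytope $\Lambda\subseteq\Delta(\Sigma)^J$ in time polynomial in $N,J,M,Z$ such that:

(a) if the system is solvable, then $\Lambda$ contains an integral point;

(b) otherwise, every $\lambda\in\Lambda$ is the vector of marginals of a distribution on $\Sigma^J$ whose atoms have mass at most $1/Z$.

*Proof.* Choose a prime $q$ with $N^3Z<q\le2N^3Z$. Let $r_e(z)\in\{-1,0,1,2\}$ be the residual of equation number $e$, and put

$$\varphi_\xi(z)=\sum_e r_e(z)\,\xi^e\in\mathbb F_q,\qquad\xi\in\mathbb F_q.$$

If $z$ is a solution, then $\varphi_\xi(z)=0$ for all $\xi$. Otherwise this holds for at most $N^3$ values of $\xi$.

Since $\varphi_\xi$ is affine, it has the form $\varphi_\xi(0)+\sum_{i=1}^J\varphi_{\xi,i}(z_i)$, where $z_i\in\Sigma$ is the $i$-th letter. For each $\xi$ form a network with layers $0,\dots,J$, each a copy of $\mathbb F_q$. For every $\sigma\in\Sigma$, an arc labelled $\sigma$ leads from the node $a$ of layer $i-1$ to the node $a+\varphi_{\xi,i}(\sigma)$ of layer $i$. The paths from $\varphi_\xi(0)$ in the first layer to $0$ in the last layer correspond exactly to the words with $\varphi_\xi(z)=0$.

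Let $\lambda\in\Lambda$ if every network has a unit flow between these two nodes that sends the amount $\lambda_i(\sigma)$ into layer $i$ along the arcs labelled $\sigma$, for all $i$ and $\sigma$. Part (a) is immediate.

For (b), decompose each flow into paths. This gives distributions $\mu_\xi$ on $\{z:\varphi_\xi(z)=0\}$, all with marginals $\lambda$. Their average has the same marginals and gives each word a mass of at most $N^3/q<1/Z$. □

Part (b) forces only a small part of the marginals to be spread out. We now amplify this property and then convert it into near-uniformity.

*Proof of Proposition 3.3.* After decreasing $\delta$, we may assume that $1/\delta$ is an integer. Put $\zeta_0=\zeta/4$ and choose an integer $R$ with $(1-\delta/2)^R\le\zeta_0$. Apply Lemma 3.4 with

$$J=R/\delta,\qquad Z=2^{J+1}M^{2R},$$

and put $B=\lceil M^\delta\rceil$. The numbers $R$ and $J$ are constants, and $M^R\le2^{\delta N+R}$.

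*Step 1: a fixed part of the mass is spread out.* Suppose that the system is unsolvable, and let $\lambda\in\Lambda$. Call a letter $\sigma$ *light* at position $i$ if $\lambda_i(\sigma)\le1/B$. At each position at most $M^\delta$ letters are not light. The number of words with at most $R$ light letters is therefore at most

$$2^J M^R(M^\delta)^J=Z/2.$$

Under the distribution from Lemma 3.4(b), a word has more than $R$ light letters with probability at least $1/2$. Consequently,

$$\frac1J\sum_{i=1}^J\lambda_i\{\sigma:\lambda_i(\sigma)\le1/B\}\ge\frac R{2J}=\frac\delta2.\tag{8}$$

*Step 2: almost all the mass is spread out.* Introduce a variable $\pi(h)\ge0$ for every sequence $h$ of at most $R$ pairs $(i,\sigma)\in\{1,\dots,J\}\times\Sigma$. Require $\pi(\emptyset)=1$ and, for every $h$ of length less than $R$,

$$\big(\pi(h,(i,\sigma))\big)_{i,\sigma}\in\pi(h)\,\Lambda.$$

These constraints are linear: use a new copy of the networks, with flows of value $\pi(h)$. Their total size is $2^{O(\delta N)}$.

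For $I=(i_1,\dots,i_R)$ define

$$\mu_I(\sigma_1,\dots,\sigma_R)=\pi\big((i_1,\sigma_1),\dots,(i_R,\sigma_R)\big).$$

Each $\mu_I$ is a probability distribution on $W=\Sigma^R$. If the system is solvable, we can use the same integral point of $\Lambda$ at every $h$, and then all $\mu_I$ are point masses.

Suppose that it is unsolvable, and take any feasible $\pi$. Whenever $\pi(h)>0$, the constraint at $h$ determines a point $\lambda^h\in\Lambda$. Generate a sequence in $R$ rounds: after the history $h$, choose $i$ uniformly and draw $\sigma$ from $\lambda^h_i$. The outcome $(I,w)$ has probability $J^{-R}\mu_I(w)$, and $\mu_I(w)$ is the product of the numbers $\lambda_i^h(\sigma)$ along the way.

By (8), each round produces a light letter with conditional probability at least $\delta/2$. A single light letter implies $\mu_I(w)\le1/B$. Hence

$$J^{-R}\sum_I\mu_I\{w:\mu_I(w)>1/B\}\le(1-\delta/2)^R\le\zeta_0.\tag{9}$$

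*Step 3: hashing to $\mathbb Z_\rho$.* We use the standard probabilistic construction of a randomness extractor. Extractors and dispersers of linear degree were used for tight inapproximability results in [22].

Put $\beta=\delta/(2J)$. Since $B\ge2^{\delta N/J}$, we have $\rho\le\zeta_0^2B$ for large $N$. Let $D=\lceil Rb/\zeta_0^2\rceil$, and choose independent uniformly random maps $F_1,\dots,F_D:W\to\mathbb Z_\rho$.

Fix a set $U\subseteq W$ of size $B$ and sets $A_1,\dots,A_D\subseteq\mathbb Z_\rho$. By Hoeffding's inequality,

$$\frac1{DB}\sum_{d=1}^D\sum_{w\in U}\Big(\mathbf 1\{F_d(w)\in A_d\}-\frac{|A_d|}\rho\Big)\le\zeta_0\tag{10}$$

fails with probability at most $\exp(-2\zeta_0^2DB)$. The number of choices of these sets is at most

$$2^{RbB}\,2^{\rho D}\le4^{\zeta_0^2DB}.$$

As $4<e^2$, inequality (10) holds for all choices with probability at least $0.9$ when $N$ is large. Assume that it does.

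Every distribution on $W$ with atoms at most $1/B$ is a mixture of uniform distributions on sets of size $B$. By (10), its images under the maps $F_d$ have average total variation distance at most $\zeta_0$ from the uniform distribution.

Let $y_{I,d}$ be the image of $\mu_I$ under $F_d$, and let $Y$ be the set of all points obtained in this way. It has $T=J^RD\le CN$ components, where $C$ depends only on $\delta$ and $\zeta$. In the solvable case $Y$ contains an integral point, whatever the maps are.

In the unsolvable case, redistribute the mass of the atoms of $\mu_I$ that exceed $1/B$ so that no atom exceeds $1/B$. This is possible because $|W|\ge B$. By (9), the average change in total variation is at most $\zeta_0$. The average total variation distance of $y_{I,d}$ from the uniform distribution is thus at most $2\zeta_0$. Therefore $\operatorname{dev}(y)\le4\zeta_0=\zeta$. □

## 4. PROBLEMS WITH MANY CHANCE CONSTRAINTS

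The guarantee of Proposition 2.1 does not depend on $m$, whereas Theorem 3.1 requires $m$ to be fixed. We show that no algorithm has the running time of Theorem 3.1 for unrestricted $m$.

For any $m$, problem (2) can be solved exactly in time $L^{O(n)}$. Indeed, apply (6) to all scenario constraints satisfied by an optimal solution. The resulting point is optimal, and it is found by enumerating the families of at most $n$ constraints. The exponent cannot be reduced in order, even if all levels may be exceeded by a fixed factor.

**Theorem 4.1.** Assume ETH. There is $c>0$ such that, for all fixed integers $K\ge1$ and $n\ge K^2/c$, no algorithm finds $(K,0)$-solutions in time $O(L^{cn/K^2})$ when $m$ is part of the input. This holds even if all $k_j=1$ and all levels are equal.

In particular, for unrestricted $m$, no algorithm with running time $\Phi(n)L^{O(1)}$ attains a factor $o(\sqrt n)$ with zero tolerance, whatever the function $\Phi$.

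We need a discrete form of the Chebyshev–Markov–Stieltjes separation property. The structure of the dual solutions used in its proof is known from the discrete moment problem [19].

Let $M\ge2r$. Call a sequence of integers $a=(a_1,\dots,a_r)$ *admissible* if $a_1\ge1$, $a_r<M$ and $a_l+1<a_{l+1}$ for all $l<r$. For $\omega=1,\dots,r-1$ define the polynomial

$$G_{a,\omega}(\sigma)=-(\sigma-a_\omega)(\sigma-a_{\omega+1}-1)\prod_{l\ne\omega,\omega+1}(\sigma-a_l)(\sigma-a_l-1).$$

It has degree $2r-2$. On the integers it is positive exactly on $\{a_\omega+1,\dots,a_{\omega+1}\}$. For a fixed $a$, these sets are disjoint.

**Lemma 4.2.** Let $\lambda$ be a distribution on $\{1,\dots,M\}$ with at least $2r$ atoms. There is an admissible $a$ such that $\int G_{a,\omega}\,d\lambda>0$ for at least $\lfloor(r-1)/2\rfloor$ values of $\omega$.

*Proof.* Among the distributions on $\{1,\dots,M\}$ with the same moments as $\lambda$ up to order $2r-1$, let $\lambda'$ minimize the moment of order $2r$.

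The feasible points of the dual linear program correspond to monic polynomials of degree $2r$ that are nonnegative on $\{1,\dots,M\}$. This polyhedron contains no line, so it has an optimal vertex $Q$. The polynomial $Q$ has $2r$ distinct roots in $\{1,\dots,M\}$, and it vanishes on the support of $\lambda'$ by complementary slackness.

Now $Q$ is negative between its first and second roots, between its third and fourth roots, and so on. Each such pair must therefore consist of consecutive integers. Hence, for some admissible $a$,

$$Q(\sigma)=\prod_{l=1}^r(\sigma-a_l)(\sigma-a_l-1).$$

The polynomial $G_{a,\omega}$ vanishes at all roots of $Q$ except $a_\omega+1$ and $a_{\omega+1}$, where it is positive. Thus

$$\int G_{a,\omega}\,d\lambda=\int G_{a,\omega}\,d\lambda'\ge0,$$

with equality only if $\lambda'$ gives no mass to these two points.

Suppose that equality holds for both $\omega-1$ and $\omega$. Then $\lambda'(a_\omega)=\lambda'(a_\omega+1)=0$. The polynomial $Q(\sigma)/((\sigma-a_\omega)(\sigma-a_\omega-1))$ has degree $2r-2$ and integral zero under $\lambda'$, hence also under $\lambda$. It is nonnegative on the integers, so $\lambda$ has at most $2r-2$ atoms, a contradiction.

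Thus one of any two consecutive values of $\omega$ gives a positive integral. □

*Proof of Theorem 4.1.* Put $r=2K+3$ and $J=\lfloor n/(2r-1)\rfloor$. If $c\le1/9$, then $J\ge1$ and $r/J=O(K^2/n)$. Apply Lemma 3.4 with $Z=(2r)^J$ and identify $\Sigma$ with $\{1,\dots,M\}$. For large $N$ we have $M\ge2r$.

For $\lambda\in\Lambda$, let $x$ list the moments of orders $1,\dots,2r-1$ of $\lambda_1,\dots,\lambda_J$, followed by zeros up to the dimension $n$. Let $X$ be the set of these vectors, and take $f=0$.

Let $\omega$ be uniform on $\{1,\dots,r-1\}$. For every $i\le J$ and every admissible $a$, introduce a chance constraint with the level $\varepsilon=1/(r-1)$ and the function

$$g_{i,a}(x,\omega)=M^{-(2r-2)}\int G_{a,\omega}\,d\lambda_i.$$

This function is affine in $x$ and bounded by $1$ in absolute value. There are at most $JM^r$ chance constraints.

If the system is solvable, an integral point of $\Lambda$ violates at most one scenario of each chance constraint. So (2) is feasible.

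If it is unsolvable, every $\lambda\in\Lambda$ comes from a distribution with at least $(2r)^J$ atoms. Some $\lambda_i$ then has at least $2r$ atoms. By Lemma 4.2, some chance constraint is violated in at least $K+1$ scenarios, that is, with probability greater than $K\varepsilon$.

A $(K,0)$-solution therefore certifies solvability. For fixed $n$ and large $N$, the instance has length $2^{O(K^2N/n)}$, with an absolute constant in the exponent, and it is built within the same bound. Since $cn/K^2\ge1$, the assumed algorithm decides the system in time $2^{O(cN)}$. A sufficiently small $c$ contradicts ETH. □

## 5. CONCLUSION

In the bounded linear scenario model, the expected max-penalties determine exactly which closed distributional guarantees are available in polynomial time at fixed levels and numbers of rows, unless P = NP. This complements the asymptotic equivalence of [8] with a statement valid at every rational level. Table 1 summarizes the comparison with sampling.

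| Chance constraints | Tolerance | Attainable | Impossible under ETH |
|---|---|---|---|
| any number | $1/\tau=o(n/\ln n)$ | factor $1/\tau$ in polynomial time, by the penalty | factor $(1-\eta)/\tau$ in polynomial time |
| fixed number | $\tau=0$ | factor $cn/\ln n$ in polynomial time, for any $c>0$ and large $n$, by sampling | factor $o(n/\ln n)$ in polynomial time |
| unrestricted number | $\tau=0$ | factor $1$ in time $L^{O(n)}$ | any fixed factor in time $L^{o(n)}$ |

**Tab. 1.** Factors by which the levels are exceeded at a cost of at most $\psi_\epsilon$.

These are worst-case results, and special distributions may allow better guarantees, cf. [17]. Two questions remain open. The bounds under ETH use auxiliary variables to describe $X$, and we do not know whether the order $n/\ln n$ remains exact when these are counted as well. We have also not determined the exact dependence of the exponent in Theorem 4.1 on $K$.
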